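# Contextual Ranking from Clicks without a Click Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms for list recommendation usually assume a click model, and they perturb the list in order to learn. We show that neither is needed when the candidates of a session are drawn independently from a source known to the recommender. An adversary may choose every user, and a click may depend arbitrarily on the other displayed items, provided that the click probability of an item increases with its own relevance. When every position responds to relevance, we re-rank with regret $O(\log|\mathcal F|)$ for any class $\mathcal F$ of relevance functions if relevance has a bounded density, and with regret $O(\sqrt{n\log|\mathcal F|})$ for arbitrary candidate distributions. For linear relevance in $d$ dimensions, a greedy gradient method selects and orders $K$ of $L$ items with regret $O(d\log n)$, even if only one position responds and the item distribution is unknown. For fixed $L$, this rate cannot be improved by an agent that knows the click model and observes every attraction. If the source of candidates changes unobserved, regret $\Omega(n^{1/3})$ is unavoidable.

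## 1 Introduction

A web recommender shows each user a short ordered list and must learn from the clicks which items are relevant. Clicks are a distorted record of relevance. They depend on the position of an item, on the items shown with it and on the habits of the user. Moreover, the positions are assigned by the very model that is being trained.

The usual remedy is to assume a click model. Bandit algorithms are known for the cascade model [1] and for the dependent click model (DCM), in which a user may click several times and her satisfaction is hidden [2,3]. Liu, Li and Zhang [4] added contexts and a generalized linear attraction model to DCM bandits, allowed the termination probabilities to change over time, and proposed an upper confidence bound algorithm with a gradient variant. For the contextual cascade model with a known logistic link, regret $\tilde O(d\sqrt n)$ is attainable [5].

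The guarantees above depend on the model being right. TopRank [6] and RecurRank [7] cover larger families of click models, but they assume a stationary user and a fixed set of items, and they explore by rearranging the list. RecurRank, which uses features, has regret $\tilde O(K\sqrt{dn})$, and its assumptions exclude the DCM with unequal termination probabilities. Methods for logged clicks rely on random swaps [8] or on examination propensities [9]. Counterfactual estimators of the latter kind can be unbiased only for affine click behavior [10].

In this paper we ask whether any model of the user is needed, and we start from the following observation. Suppose that the candidates are drawn independently and then sorted. Given all the other items, the item in position $k$ is a random draw among those that would have been ranked between its two neighbors. A sorted list therefore already contains a randomized experiment at each position, in which the user, the position and the rest of the page are held fixed.

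Related results exist for recommending a single item. With a known link and diverse contexts, greedy algorithms have logarithmic or polylogarithmic regret [11,12]. With a fixed unknown link and a known context density, the rate $\tilde O(\sqrt n)$ is known for monotone links [13], and the rate is $n^{2/3}$ without monotonicity [14]. An adversarial additive baseline can be removed by randomization, with regret $\tilde O(d\sqrt n)$ [15]. Our unknown is larger. It is a function of the whole page, and it is chosen anew at each step.

We make four contributions. First, we give a re-ranking algorithm for arbitrary function classes whose regret contains no term for the complexity of the user (Theorem 1). Second, for linear relevance we give a greedy gradient algorithm with regret $O(d\log n)$ that also selects the items and needs no knowledge of their distribution (Theorem 2). Third, we prove that $d\log n$ is optimal, and that logarithmic regret is impossible without access to the source of candidates (Theorems 3 and 4). Fourth, we show that training on all positions up to the last click can cause linear regret even in a correctly specified DCM, so the regret bound stated in [4] does not hold as written (Proposition 1). Unlike [4], we assume throughout that the candidates are random.

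## 2 Problem Formulation

Let $L\ge2$ be the number of candidates and $K\le L$ the length of the list. An item with context $x$ has *relevance* $f_*(x)$, where $f_*$ is unknown. Step $t=1,\dots,n$ proceeds as follows.

1. An adversary, who sees the past and may randomize, chooses a distribution $P_t$ of contexts and a user.
2. Contexts $x_{t,1},\dots,x_{t,L}$ are drawn independently from $P_t$ and shown to the agent.
3. The agent displays $K$ distinct candidates, with contexts $X_t=(X_{t,1},\dots,X_{t,K})$, and observes clicks $c_t\in\{0,1\}^K$.

We write $\mathbb E_t$ for expectation given the past and the adversary's choices at step $t$. The user is described by functions $p_{t,k}$ with values in $[0,1]$, which are never revealed. Given everything that precedes the clicks,

$$\Pr(c_{t,k}=1)=p_{t,k}\big(f_*(X_{t,k});\,X_{t,-k}\big), \tag{1}$$

where $X_{t,-k}$ denotes the other displayed contexts. We assume that $p_{t,k}$ is nondecreasing and $\ell$-Lipschitz in its first argument, with $\ell\ge1$. Its dependence on $t$, $k$ and $X_{t,-k}$ is unrestricted, and so is the correlation between clicks. Position $k$ is *$\gamma$-responsive* on an interval $I$ if

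$$p_{t,k}(y';X_{-k})-p_{t,k}(y;X_{-k})\ge\gamma\,(y'-y)\qquad\text{for all }y<y'\text{ in }I\text{ and all }X_{-k}.$$

The DCM with an increasing link $\mu$ and termination probabilities $v_t(k)$ is the special case

$$p_{t,k}(y;X_{-k})=\mu(y)\prod_{i<k}\Big(1-v_t(i)\,\mu\big(f_*(X_i)\big)\Big).$$

Model (1) also contains the cascade and position-based models, clicks caused by trust in high positions, a different link for each user, and all mixtures of these.

Let $y_{t,(k)}$ be the $k$-th largest relevance among the candidates. We evaluate the agent by the *ranking regret*

$$\mathcal R(n)=\mathbb E\sum_{t=1}^n\sum_{k=1}^K\big|y_{t,(k)}-f_*(X_{t,k})\big|. \tag{2}$$

It controls every reward, observed or not, that is Lipschitz in the displayed relevances and is maximized by the sorted list. In the DCM the reward is the satisfaction probability $1-\prod_k(1-v_t(k)\mu(f_*(X_{t,k})))$. If the order of the $v_t(k)$ is known, as in [3,4], we number the positions in decreasing order of $v_t(k)$, which preserves the form (1). For a $k_\mu$-Lipschitz link, the *satisfaction regret* of [4] is then at most $k_\mu\mathcal R(n)$.

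We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$.

## 3 Algorithm and Results

### 3.1 Algorithm

Sections 3.1 and 3.2 treat re-ranking. We assume that $K=L$, that $f_*$ belongs to a known class $\mathcal F$ of $[0,1]$-valued functions, that every position is $\gamma$-responsive on $[0,1]$, and that $P_t$ is revealed to the agent. In particular, $\gamma\le1$.

Let $\mathcal F_0$ be a finite set of $[0,1]$-valued functions that approximates each member of $\mathcal F$ within $1/(\ell n)$ in the supremum norm. Put $N=\max\{3,|\mathcal F_0|\}$ and $\varepsilon=\gamma^{-1}\sqrt{(\log N)/n}$. Let $\omega$ be a known number such that

$$P_t\big(|f_*(x)-y|\le2\varepsilon\big)\le\omega\qquad\text{for all }t\text{ and }y. \tag{3}$$

The value $\omega=1$ is always valid. If relevance has density at most $M$, then $\omega=4M\varepsilon$ is valid.

The agent keeps a probability vector $w$ on $\mathcal F_0$ and sorts the candidates by $\hat f=\sum_f w(f)f$. To update $w$, it compares the sets of click probabilities that each hypothesis can explain. Let $X$ be a list obtained by sorting $L$ draws from $P_t$ by $\hat f$. For functions $\chi,\chi'$ from lists to $\mathbb R^L$, define

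$$\langle\chi,\chi'\rangle=\frac1L\sum_{k=1}^L\mathbb E\big[\chi_k(X)\chi'_k(X)\big].$$

Let $\mathcal C_f$ be the closure, in this Hilbert space, of the set of functions $\chi_k(X)=p_k(f(X_k);X_{-k})$, where $p$ ranges over users who are $\gamma$-responsive on $[0,1]$ at every position. A mixture of such users is again such a user, so $\mathcal C_f$ is convex.The agent chooses one explanation per hypothesis so that the explanations agree as much as possible:

$$\text{minimize }\sum_f w(f)\,\|\chi_f-\bar\chi\|^2\ \text{ over }\chi_f\in\mathcal C_f,\qquad\text{where }\bar\chi=\sum_f w(f)\chi_f. \tag{4}$$

A minimizer exists because the objective is convex and continuous and the sets are weakly compact. We take each $\chi_f$ to have entries in $[0,1]$. With $f_{(k)}$ denoting the $k$-th largest of $f(X_1),\dots,f(X_L)$, define

$$D(f)=\|\chi_f-\bar\chi\|^2,\qquad \mathrm{reg}(f)=\mathbb E\sum_k\big|f_{(k)}-f(X_k)\big|,$$

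$$r(f)=\frac1L\sum_k\big(\chi_{f,k}(X_t)-\bar\chi_k(X_t)\big)\big(c_{t,k}-\bar\chi_k(X_t)\big).$$

The number $r(f)$ is the evidence for $f$ in the observed clicks. The number $\mathrm{reg}(f)$ is the expected regret that the current rule would have if $f$ were true.

> **Algorithm 1.** Re-ranking without a click model
>
> *Parameter:* $\Gamma=32L^3\omega/(\gamma^2\varepsilon)$. *Initialization:* $W(f)=1$ for $f\in\mathcal F_0$.
>
> **for** $t=1$ to $n$ **do**
> 1. Discard every $f$ with $P_t(|f(x)-y|\le\varepsilon)>\omega$ for some $y$.
> 2. Normalize the remaining weights $W$ to obtain $w$.
> 3. Display the candidates in decreasing order of $\hat f$, breaking ties by index, and observe $c_t$.
> 4. Solve (4), and set $W(f)\leftarrow W(f)\,(1+Z(f)/5)$, where $Z(f)=r(f)-\tfrac12D(f)+\tfrac1{2\Gamma}\mathrm{reg}(f)$.

Several ingredients are borrowed. Projection onto convex hypotheses goes back to Blackwell's approachability [16] and to the tests of Le Cam and Birgé [17], and convex hulls play a related role in [18]. The multiplicative update is Prod [19]. The last term of $Z$ favors hypotheses under which the current rule is poor, in the spirit of Feel-Good Thompson sampling [20].

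### 3.2 Results

**Theorem 1.** *Under the assumptions of Section 3.1, Algorithm 1 satisfies*

$$\mathcal R(n)\lesssim\frac{L^3\omega}{\gamma}\sqrt{n\log N}.$$

*In particular, $\mathcal R(n)\lesssim L^3\gamma^{-1}\sqrt{n\log N}$ for arbitrary distributions $P_t$. If $f_*(x)$ has density at most $M$ under every $P_t$, then*

$$\mathcal R(n)\lesssim\frac{L^3M}{\gamma^2}\log N.$$

For a finite class, the last bound does not depend on $n$. For a class that is Lipschitz in $d$ bounded parameters, including neural networks with bounded weights and inputs, it is $O(d\log n)$. No condition on the covariance of the contexts is needed.

*Proof.* If $\varepsilon>1$, then $\omega\ge1$ and the bound exceeds the trivial bound $Ln$. So assume $\varepsilon\le1$. Covering $[0,1]$ by intervals of length $4\varepsilon$ shows that $\omega\ge\varepsilon$, and hence $\Gamma\ge L$.

Fix $f_\circ\in\mathcal F_0$ within $1/(\ell n)\le\varepsilon$ of $f_*$. By (3), $f_\circ$ is never discarded. We first show that no user can hide the evidence for $f_\circ$.

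**Lemma 1.** *At every step, $\sum_f w(f)r(f)=0$, $|r(f)|\le1$, $\mathbb E_t\,r(f)^2\le D(f)$, and $\mathbb E_t\,r(f_\circ)\ge D(f_\circ)-1/n$.*

*Proof.* The first claim is the definition of $\bar\chi$. The next two follow from $|c_{t,k}-\bar\chi_k|\le1$ and Jensen's inequality.

In (4), $\chi_f$ is the projection of $\bar\chi$ onto $\mathcal C_f$. Otherwise, replacing it by that projection would decrease the objective with $\bar\chi$ held fixed, and recomputing the mean could only decrease it further. Therefore

$$\langle\chi_f-\bar\chi,\ \chi-\bar\chi\rangle\ge D(f)\qquad\text{for all }\chi\in\mathcal C_f.$$

Now $\mathbb E_t\,r(f_\circ)=\langle\chi_{f_\circ}-\bar\chi,\chi^*-\bar\chi\rangle$, where $\chi^*$ is the true vector of click probabilities. Replacing $f_*$ by $f_\circ$ in (1) gives an element of $\mathcal C_{f_\circ}$ within distance $1/n$ of $\chi^*$. This proves the last claim. ∎

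The main step is to show that the sorted list is itself informative enough to pay for its regret.

**Lemma 2.** *At every step, $\sum_f w(f)\,\mathrm{reg}(f)\le\Gamma\big(\sum_f w(f)D(f)+\gamma^2\varepsilon^2\big)$.*

*Proof.* Breaking ties by independent uniform tags gives the list the same law as breaking them by index. We may therefore assume that items are sorted by a strict order $\succ$, where $x\succ x'$ implies $\hat f(x)\ge\hat f(x')$.

*Step 1: reduction to adjacent pairs.* In any list,

$$|f_{(k)}-f(X_k)|\le\max_{i<j}\big(f(X_j)-f(X_i)\big)_+ .$$

Indeed, if $f(X_k)<f_{(k)}$, then one of the $k$ best items lies after position $k$. If $f(X_k)>f_{(k)}$, then one of the $L-k+1$ worst items lies before it.

Let $Y_1\succ\dots\succ Y_{L+1}$ be a sorted sample of $L+1$ items. Deleting a uniformly chosen item leaves a list distributed as $X$. Every inversion is at most the sum of the adjacent inversions that it spans, so

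$$\mathrm{reg}(f)\le L\sum_{k=1}^L\mathbb E\big(f(Y_{k+1})-f(Y_k)\big)_+ . \tag{5}$$

*Step 2: adjacent items compete for one slot.* Given $X_{-k}$, let $S_k$ be the set of items ranked between $X_{k-1}$ and $X_{k+1}$, with only one constraint at the ends of the list. Put $\pi_k=P_t(S_k)$. The list has density $L!\,\mathbf 1\{X_1\succ\dots\succ X_L\}$ with respect to $P_t^{\otimes L}$. Hence, given $X_{-k}$, the item $X_k$ has law $P_t(\cdot\mid S_k)$.

Let $X'_k$ be a conditionally independent copy of $X_k$. Multiplying the joint density of $(X,X'_k)$ by $(L+1)\pi_k\mathbf 1\{X_k\succ X'_k\}$ gives the density of a sorted sample of size $L+1$. Writing $\Delta_f=f(X'_k)-f(X_k)$, we obtain

$$\mathbb E\big(f(Y_{k+1})-f(Y_k)\big)_+=(L+1)\,\mathbb E\big[\pi_k\mathbf 1\{X_k\succ X'_k\}(\Delta_f)_+\big]. \tag{6}$$

*Step 3: errors of $\hat f$ are disagreements between hypotheses.* If $X_k\succ X'_k$, then $\sum_f w(f)\Delta_f\le0$. Put $d_{f,g}=|\Delta_f|\,\mathbf 1\{\Delta_f\Delta_g\le0\}$. For every hypothesis $g$,

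$$\sum_f w(f)(\Delta_f)_+\le\sum_f w(f)\,d_{f,g}. \tag{7}$$

This is immediate if $\Delta_g\le0$. If $\Delta_g>0$, the right side equals $\sum_f w(f)(-\Delta_f)_+$, which is at least the left side.

*Step 4: a disagreement separates the explanations.* Consider explanations $\chi$ of $f$ and $\chi'$ of $g$ that are given by users $p$ and $p'$. For fixed $X_{-k}$, put

$$e(x)=p_k(f(x);X_{-k})-p'_k(g(x);X_{-k}).$$

If $\Delta_f\Delta_g\le0$, the two terms move in opposite directions between $X_k$ and $X'_k$. Therefore

$$\gamma|\Delta_f|\le|e(X'_k)-e(X_k)|\le2\max\{|e(X_k)|,|e(X'_k)|\}.$$

The items $X_k$ and $X'_k$ are conditionally exchangeable, and $d_{f,g}$ is symmetric in them. With $\tau=2|e(X_k)|/\gamma$, it follows that

$$\mathbb E\big[\pi_k\mathbf 1\{X_k\succ X'_k\}d_{f,g}\big]=\tfrac12\mathbb E[\pi_kd_{f,g}]\le\mathbb E\big[\pi_k|\Delta_f|\,\mathbf 1\{|\Delta_f|\le\tau\}\big].$$

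Integrate over $X'_k$ first. The factor $\pi_k$ cancels the conditioning on $S_k$. Since $f$ was not discarded, $f(x)$ falls in any interval of length $2\tau$ with $P_t$-probability at most $\omega(\tau/\varepsilon+1)$. The inner integral is thus at most

$$\tau\omega(\tau/\varepsilon+1)\le\frac{2\omega}{\varepsilon}(\tau^2+\varepsilon^2).$$

Summing over $k$ gives

$$\sum_k\mathbb E\big[\pi_k\mathbf 1\{X_k\succ X'_k\}d_{f,g}\big]\le\frac{8L\omega}{\gamma^2\varepsilon}\big(\|\chi-\chi'\|^2+\gamma^2\varepsilon^2\big). \tag{8}$$

The left side does not involve $\chi$ or $\chi'$, so (8) extends to the closures and holds for $\chi_f$ and $\chi_g$.

Average (7) over $g\sim w$, and combine it with (5), (6) and (8). The lemma follows from $L+1\le2L$ and the identity $\sum_{f,g}w(f)w(g)\|\chi_f-\chi_g\|^2=2\sum_f w(f)D(f)$. ∎

We now finish the proof of the theorem. Since $D\le1$ and $\mathrm{reg}\le L\le\Gamma$, we have $|Z|\le3/2$, so the weights stay positive. By Lemmas 1 and 2, $\sum_f w(f)Z(f)\le\gamma^2\varepsilon^2/2$. The logarithm of the final total weight is therefore at most

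$$\log N+n\gamma^2\varepsilon^2/10=1.1\log N.$$

For $f_\circ$, write $D=D(f_\circ)$ and $a=\mathrm{reg}(f_\circ)/\Gamma$. Lemma 1 gives

$$\mathbb E_tZ\ge\tfrac12(D+a)-\tfrac1n,\qquad \mathbb E_tZ^2\le2D+\tfrac12(D-a)^2\le\tfrac52D+\tfrac12a.$$

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\mathbb E_t\log(1+Z/5)\ge\tfrac2{25}a-\tfrac1{5n}.$$

The weight of $f_\circ$ is at most the total weight, so $\mathbb E\sum_t\mathrm{reg}(f_\circ)\le17\,\Gamma\log N$. Replacing $f_\circ$ by $f_*$ changes the total regret by at most $2L$. Finally, $\Gamma\log N=32L^3\omega\gamma^{-1}\sqrt{n\log N}$. ∎

### 3.3 Computationally Efficient Updates

Algorithm 1 enumerates the class, knows $P_t$, and needs every position to respond. We remove all three requirements for linear relevance under a density condition. From now on $K\le L$ is arbitrary, $d\ge2$, and $f_*(x)=\theta^\top x$ for an unknown unit vector $\theta\in\mathbb R^d$. The scale of $\theta$ and the link are part of the user. We assume the following.

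**(A1)** The contexts are $x_{t,a}=\phi_t(\xi_{t,a})$. The raw items $\xi_{t,a}$ are fresh independent draws from a fixed *unknown* distribution $Q$. The feature map $\phi_t$, which encodes the query, is chosen by the adversary. The agent sees $\phi_t$ and the raw items.

**(A2)** For some $M\ge1$ and all orthonormal $u,e$, the pair $(u^\top x,e^\top x)$ has, under each $P_t$, a density at most $Me^{-|s|-|z|}$ at $(s,z)$.

**(A3)** At each step, some position $k_t$, unknown to the agent, is $\gamma$-responsive on an interval $I_t$ with $P_t(\theta^\top x\notin I_t)\le1/(16L)$.

Condition (A2) requires no symmetry, no smoothness and no lower bound on the density. It holds for the standard Gaussian and, after rescaling by an absolute constant, for all isotropic log-concave distributions and their mixtures.

The algorithm works in epochs. During an epoch of $2m$ steps it ranks by the score $u^\top x$ for a fixed unit vector $u$. It then compares each clicked item with later items that would have received almost the same score.

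For a width $h$, divide the real line into bins $[ih,(i+1)h)$. A position is *isolated* if no other candidate of that step has its score in the same bin. Let $\xi'_1,\dots,\xi'_m$ be the first raw items of the last $m$ steps. With $t$ ranging over the first $m$ steps, define

$$G(h)=\frac1{m^2h}\sum_t\ \sum_{k\text{ isolated}}\ \sum_{i=1}^m c_{t,k}\,\mathbf 1\big\{u^\top X_{t,k}\text{ and }u^\top\phi_t(\xi'_i)\text{ share a bin}\big\}\big(X_{t,k}-\phi_t(\xi'_i)\big). \tag{9}$$

Density weighting and centering given the index come from single-index estimation [21,22]. Comparing an observation with a conditional resample is the principle of conditional randomization tests [23].

The parameters are

$$B=\log(64ML),\qquad \alpha=\frac{2^{-33}\gamma}{M^2B^3L^3},\qquad \Lambda=16\ell LM^2,\qquad \bar h=\frac1{4ML^2},$$

$$\eta=\frac1{4\Lambda},\qquad \lambda=\frac{\eta\alpha}4,\qquad q=1+\frac\lambda2,\qquad m_j=\big\lceil\bar h^{-3/2}q^j\big\rceil .$$

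> **Algorithm 2.** Greedy ranking with score-matched updates
>
> *Initialization:* any unit vector $u_0$.
>
> **for** $j=0,1,2,\dots$ **do**
> 1. For $2m_j$ steps, display the $K$ candidates with the largest $u_j^\top x$, in decreasing order.
> 2. Compute $G=G(m_j^{-2/3})$ and $T=G(\bar h)$ from (9).
> 3. Let $\tilde u$ be $u_j+\eta(I-u_ju_j^\top)G$ scaled to unit length.
> 4. If $\tilde u^\top T\ge0$, set $u_{j+1}=\tilde u$. Otherwise set $u_{j+1}=\tilde u-2(\tilde u^\top T)T/\|T\|^2$.

The reflection in line 4 keeps the estimate away from $-\theta$. The model changes $O(\lambda^{-1}\log n)$ times, and no matrix is stored or inverted. If $\phi_t$ does not depend on $t$, then (9) needs only counts and vector sums for each bin, and the amortized time per step is $O(Ld+L\log L)$. For general $\phi_t$, each step of epoch $j$ also costs $O(m_j)$ evaluations of the feature map.

**Theorem 2.** *Under (A1)–(A3), Algorithm 2 satisfies, for all $n\ge2$,*

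$$\mathcal R(n)\le C_1\,d\log n+C_2\,d,$$

*where $C_1\lesssim L^{10}M^9B^6/\gamma^2$ and $C_2$ is polynomial in $L$, $M$, $\ell$ and $1/\gamma$.*

*Proof.* By (A2), every projection $e^\top x$ on a unit vector has density at most $2Me^{-|s|}$. Hence $\mathbb E(e^\top x)^2\le8M$ and $\mathbb E\|x\|^4\le R^4:=96Md^2$.

Fix an epoch and a width $h\le\bar h$. Put $\rho=\theta^\top u$, $\delta=\sqrt{1-\rho^2}$ and $y=\theta^\top x$. For a bin $J$, let $b_J=P_t(u^\top x\in J)/h\le2M$. A subscript $J$ on a mean, variance or covariance refers to $P_t$ conditioned on $u^\top x\in J$.

Let $J_k$ be the bin of position $k$. Averaging step $t$'s contribution to (9) over the reference item gives

$$g_t=\sum_{k\text{ isolated}}c_{t,k}\,b_{J_k}\big(X_{t,k}-\mathbb E_{J_k}x\big).$$

We first show that the mean of $g_t$ is positively correlated with $\theta$, whoever the user is.

**Lemma 3.** *The vector $\bar g=\mathbb E_tg_t$ and the number $S=\theta^\top\bar g$ satisfy*

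$$S\ge\alpha\max\{\delta,h\}^2,\qquad\|\bar g\|^2\le\Lambda S,\qquad|u^\top\bar g|\le S/2+\Lambda h^2. \tag{10}$$

*Proof.* Fix a candidate $a$, and condition on its bin $J$ and on all the other candidates. This determines the event $E_a$ that $a$ is displayed in an isolated position. On $E_a$, it also determines that position and the rest of the list. The click probability of $a$ is then a fixed nondecreasing $\ell$-Lipschitz function $p_a$ of its relevance. Therefore

$$\bar g=\sum_a\mathbb E_t\big[\mathbf 1_{E_a}b_J\,\mathrm{Cov}_J(p_a(y),x)\big]. \tag{11}$$

For independent copies $y,y'$ within the bin,

$$\mathrm{Cov}_J(p_a(y),y)=\tfrac12\mathbb E_J\big[(p_a(y)-p_a(y'))(y-y')\big]\ge\mathrm{Var}_J(p_a(y))/\ell. \tag{12}$$

So every term of $S$ is nonnegative. By the Cauchy–Schwarz inequality, for every unit vector $e$,

$$(e^\top\bar g)^2\le\ell S\sum_a\mathbb E_t\big[b_J\mathrm{Var}_J(e^\top x)\big]\le\Lambda S.$$

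For $e=u$ the conditional variance is at most $h^2$, so $(u^\top\bar g)^2\le\Lambda h^2S$. These bounds give the last two claims.

For the first claim, call $J$ *good* if $b_J\ge1/(64BL)$ and $\Pr_J(y\in I_t)\ge1/2$. The other bins have total mass at most $1/(4L)$:

- Bins outside $[-B,B]$ have mass at most $4Me^{-B}=1/(16L)$.
- At most $4B/h$ bins meet $[-B,B]$, so those with $b_J<1/(64BL)$ have mass at most $1/(16L)$.
- By (A3), bins with $\Pr_J(y\in I_t)<1/2$ have mass at most $1/(8L)$.

Some two candidates share a bin with probability at most $L^2Mh\le1/4$. Hence, with probability at least $1/2$, position $k_t$ is isolated and its bin is good.

Write $\theta=\rho u+\delta e$ with $e\perp u$. By (A2), the density of $y$ restricted to the event $u^\top x\in J$ is at most $\min\{2M,Mh/\delta\}$. The conditional density of $y$ is therefore at most $A=2M/(b_J\max\{\delta,h\})$, and

$$\Pr\nolimits_J\big(|y-y'|\le1/(16A)\big)\le1/8.$$

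In a good bin, then, $y$ and $y'$ both lie in $I_t$ and differ by more than $1/(16A)$ with probability at least $1/8$. At position $k_t$, the identity in (12) gives

$$\mathrm{Cov}_J(p_a(y),y)\ge\frac{\gamma}{16\,(16A)^2}=\frac{\gamma\,b_J^2\max\{\delta,h\}^2}{2^{14}M^2}.$$

Substituting into (11) gives $S\ge\frac12(64BL)^{-3}\,2^{-14}M^{-2}\gamma\max\{\delta,h\}^2$, as claimed. ∎

Let $\bar G(h)=m^{-1}\sum_t\mathbb E_tg_t$. By convexity it also satisfies (10) on every sample path, and consequently $\|\bar G(h)\|\le\Lambda$. We next bound the noise. Write $\|V\|_4=(\mathbb E\|V\|^4)^{1/4}$.

**Lemma 4.** *Let $m^{-2/3}\le h\le\bar h$. Conditionally on the start of the epoch, $G(h)-\bar G(h)$ has mean zero and $\|G(h)-\bar G(h)\|_4^2\lesssim L^2M^3d/m$.*

*Proof.* If $\mathbb E[V\mid U]=0$, expanding the fourth power gives

$$\mathbb E\|U+V\|^4\le\mathbb E\big[\|U\|^4+8\|U\|^2\|V\|^2+3\|V\|^4\big]\le\big(\|U\|_4^2+4\|V\|_4^2\big)^2.$$

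So vector martingale differences $V_i$ satisfy

$$\Big\|\sum_iV_i\Big\|_4^2\le4\sum_i\|V_i\|_4^2. \tag{13}$$

Write (9) as $G(h)=m^{-1}\sum_iH(\xi'_i)$, where the function $H$ is determined by the first $m$ steps. Then $\int H\,dQ=m^{-1}\sum_tg_t$, and

$$G(h)-\bar G(h)=\frac1m\sum_t\big(g_t-\mathbb E_tg_t\big)+\frac1m\sum_i\Big(H(\xi'_i)-\int H\,dQ\Big).$$

Both sums consist of martingale differences, because the reference items are independent of each other and of the first $m$ steps. Also $\|g_t\|_4\le4LMR$. By (13), it remains to show that $\|H(\xi')\|_4\lesssim LMR$ for one reference item $\xi'$.

Put $x'_t=\phi_t(\xi')$. We have $\|H(\xi')\|\le m^{-1}\sum_tA_t$, where

$$A_t=\frac1h\sum_a\mathbf 1\{u^\top x_{t,a}\text{ and }u^\top x'_t\text{ share a bin}\}\big(\|x_{t,a}\|+\|x'_t\|\big).$$

Every bin has mass at most $2Mh$, so $\|A_t\|_4\le2LR(2Mh)^{1/4}/h$. If $J$ is the bin of $x'_t$, then

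$$\mathbb E_t[A_t\mid\xi']=Lb_J\big(\mathbb E_J\|x\|+\|x'_t\|\big),$$

whose $L^4$ norm is at most $4LMR$ by Jensen's inequality. Apply (13) to $A_t-\mathbb E_t[A_t\mid\xi']$, with $\xi'$ added to the filtration. This gives

$$\|H(\xi')\|_4\lesssim LMR\,\big(1+m^{-1/2}h^{-3/4}\big)\lesssim LMR.\qquad∎$$

The third lemma converts estimation error into regret.

**Lemma 5.** *The expected regret of one step ranked by $u$ is $\lesssim L^2M^2(1-\rho)$.*

*Proof.* Sort all $L$ candidates into their true order by adjacent swaps. Each inverted pair $a,b$ is swapped once, which moves the vector of relevances by $2|y_a-y_b|$ in $\ell_1$ norm. The regret is therefore at most

$$2\sum_{a\ne b}(y_b-y_a)_+\mathbf 1\{u^\top x_a\ge u^\top x_b\}.$$

If $\rho<1/2$, the claim follows from $\mathbb Ey^2\le8M$. Otherwise write $\theta=\rho u+\delta e$. By convolution, the projection of $x_a-x_b$ on $(u,e)$ has density at most $M^2(1+|z|)e^{-|z|}$. Each term thus has mean at most

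$$M^2\int_{\mathbb R}(1+|z|)e^{-|z|}\int_0^\infty(-\rho s-\delta z)_+\,ds\,dz\lesssim M^2\delta^2\le2M^2(1-\rho).\qquad∎$$

We now analyze one update. Let $h=m_j^{-2/3}$, $\Xi=G-\bar G(h)$, $\Xi'=T-\bar G(\bar h)$ and $S=\theta^\top\bar G(h)$. The vector normalized in line 3 has length between $1$ and $1+\eta^2\|G\|^2/2$. Hence

$$\theta^\top\tilde u\ge\rho+\eta(\theta-\rho u)^\top G-\eta^2\|G\|^2/2.$$

By (10), $(\theta-\rho u)^\top\bar G(h)\ge S/2-\Lambda h^2$ and $\|G\|^2/2\le\Lambda S+\|\Xi\|^2$. Since $\eta\Lambda=1/4$ and $S\ge\alpha\delta^2$,

$$\theta^\top\tilde u\ge\rho+\lambda(1-\rho^2)-h^2+\eta(\theta-\rho u)^\top\Xi-\eta^2\|\Xi\|^2. \tag{14}$$

The drift in (14) vanishes at $\rho=-1$, so we must show that $\rho_j=\theta^\top u_j$ is rarely negative. Put $\kappa=8\lambda^2\bar h^4$. Call an epoch *calm* if $h^2$, $\eta\|\Xi\|$ and $\eta\|\Xi'\|$ are all at most $\lambda\kappa/6$.

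In a calm epoch, $\|\Xi'\|\le\alpha\bar h^2/2$. By (10), $\theta^\top T\ge\alpha\bar h^2/2$ and $\|T\|\le2\Lambda$. The reflection therefore cannot decrease the inner product with $\theta$. It also ensures $u_{j+1}^\top T\ge0$, so

$$\|\theta+u_{j+1}\|\ge\frac{\theta^\top T}{\|T\|}\ge4\lambda\bar h^2.$$

Together with (14), this shows that after a calm epoch

$$1+\rho_{j+1}\ge\kappa\qquad\text{and}\qquad\rho_{j+1}\ge\rho_j+\lambda(1-\rho_j^2)-\lambda\kappa/2.$$

If $\kappa-1\le\rho_j<0$, the second inequality gives $1+\rho_{j+1}\ge q(1+\rho_j)$. If $\rho_j\ge0$, it gives $\rho_{j+1}\ge0$. Thus $\rho_j\ge0$ whenever the preceding $j_0=1+\lceil\log_q(1/\kappa)\rceil$ epochs are calm.

Let $C$ denote quantities that are polynomial in $L,M,\ell,1/\gamma$. By Lemma 4 and Markov's inequality, epoch $j$ fails to be calm with probability at most $(Cd/m_j)^2$. We have $m_{j-j_0}\gtrsim\kappa m_j$ for $j\ge j_0$, and $m_j\le C$ for $j<j_0$. A union bound gives

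$$\max\big\{\Pr(\rho_j<0),\ \Pr(\text{epoch }j\text{ is not calm})\big\}\le\nu_j:=\min\{1,(Cd/m_j)^2\}.$$

Let $e_j=\mathbb E(1-\rho_j)$. Take expectations in (14), using $1-\rho^2\ge(1-\rho)-2\cdot\mathbf 1\{\rho<0\}$. The reflection can lose at most $2$, and only in an epoch that is not calm. We obtain

$$e_{j+1}\le(1-\lambda)e_j+\zeta_j,\qquad\zeta_j\lesssim\frac{\eta^2L^2M^3d}{m_j}+m_j^{-4/3}+\nu_j.$$

Let $j_*\lesssim\lambda^{-1}\log n$ be the epoch containing step $n$. Multiply the recursion by $q^{j+1}$ and sum, using $q(1-\lambda)\le1-\lambda/2$. This gives

$$\sum_{j\le j_*}m_je_j\lesssim\frac1\lambda\Big(m_0+\sum_{j<j_*}m_j\zeta_j\Big)\lesssim\frac{\eta^2L^2M^3}{\lambda^2}\,d\log n+Cd.$$

Here $\sum_jm_j^{-1/3}\le C$ and $\sum_jm_j\nu_j\le Cd$ because $m_j$ grows geometrically. Since $\eta/\lambda=4/\alpha$, Lemma 5 completes the proof. ∎

## 4 Lower Bounds

All instances in this section are DCMs with termination probabilities $(1/2,0,\dots,0)$. The satisfaction probability is then half the attraction probability of the first item. We write $\sigma$ for the logistic function.

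### 4.1 Optimality of the Logarithmic Rate

**Theorem 3.** *Let $d\ge2$, let the contexts be uniform on the ball of radius $\sqrt d$, and let the attraction probability be $\sigma(\theta^\top x)$. Consider any agent that knows everything except $\theta$ and observes the attraction indicators of all $L$ candidates after each step. For some unit vector $\theta$, its satisfaction regret is at least $c_L\,d\log(1+n/d)$, where $c_L>0$ depends only on $L$.*

Planar projections of these contexts have density $\frac1{2\pi}(1-\|z\|^2/d)^{(d-2)/2}$ on $\|z\|^2<d$. So (A2) holds with an absolute constant $M$, and Theorem 2 applies. For $K=L$, Theorem 1 also applies, with relevance $\sigma(\theta^\top x)$, $\gamma=1/2$, a bounded density and $\log N\lesssim d\log(nd)$. For $n\ge d^2$, both upper bounds are therefore tight on this instance up to factors depending only on $L$.

*Proof.* We use the van Trees inequality, as in [24]. Given the past, the agent has a rule for choosing the first item. Let $\mathcal L(\theta)$ be the expected satisfaction regret of this rule under $\theta$.

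Take unit vectors $\theta,\theta'$ and a plane containing them. Let $E$ be the event that all candidates project into the unit disc of that plane. By rotational invariance, $b=\mathbb E[\mathbf 1_E\max_ae^\top x_a]$ is the same for all unit vectors $e$ in the plane. The planar density is bounded below on the disc, so $b$ is at least a positive constant depending only on $L$. Restricting the regret to $E$ gives

$$\mathcal L(\theta)+\mathcal L(\theta')\ge\tfrac12\sigma'(1)\,b\,\big(2-\|\theta+\theta'\|\big)\ge\tfrac18\sigma'(1)\,b\,\|\theta-\theta'\|^2.$$

Let $\hat\theta_t$ minimize $\mathcal L$ on the sphere. It is an estimator based on the first $t-1$ steps, and $\mathcal L(\theta)\gtrsim b\,\|\hat\theta_t-\theta\|^2$.

Put $\theta=(\beta,\sqrt{1-\|\beta\|^2})$. Give the $d-1$ coordinates of $\beta$ independent priors with density $a^{-1}\cos^2(\pi\beta_i/2a)$ on $[-a,a]$, where $a=1/(2\sqrt{d-1})$. Each prior has Fisher information $4\pi^2(d-1)$. Each observed item has Fisher information at most $\|\partial\theta/\partial\beta_i\|^2/4\le1/3$ about $\beta_i$.

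The van Trees inequality [25] bounds the Bayes squared error from below by the reciprocal of the prior information plus the expected information in the data. Applied to each coordinate, it gives

$$\mathbb E\|\hat\theta_t-\theta\|^2\ge\frac{d-1}{L(t-1)/3+4\pi^2(d-1)}.$$

Summing over $t$ proves the theorem. ∎

### 4.2 Hidden Candidate Distributions

Both algorithms use information about the items that could have been drawn for the current query. Without it, the rate becomes polynomial, even for two hypotheses.

**Theorem 4.** *For every $n$ there is a class of two linear functions on $\mathbb R^2$ with the following property. For $K=L=2$, every agent that sees only the candidates and the clicks has ranking regret and satisfaction regret $\gtrsim n^{1/3}$ against some adversary. This adversary's relevance densities are at most $4$, and both positions are $1/32$-responsive on $[0,1]$.*

If $P_t$ were revealed, Theorem 1 would give regret $O(1)$ on these instances.

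*Proof.* Let $r=\lceil n^{1/3}\rceil$, $\epsilon=1/(8r)$, $s_i=(i-\frac12)/r$ and $f_\pm(s,z)=s\pm\epsilon z$. At each step the adversary draws fresh independent uniform signs $\beta_1,\dots,\beta_r$. A candidate is generated by choosing a cell $i\in\{1,\dots,r\}$ uniformly, then $s$ uniformly in $[s_i-\epsilon,s_i+\epsilon]$, and then $z\in[-1,1]$ with density $(1+\beta_iz)/2$. Both $f_+$ and $f_-$ have density at most $4$.

Let $\psi$ be a $\frac12$-Lipschitz function with $|\psi|\le\epsilon$ that equals $\epsilon\beta_i$ on $[s_i-2\epsilon,s_i+2\epsilon]$. It exists because these intervals are $4\epsilon$ apart. Under $f_\pm$, the user has the link

$$\mu_t(y)=\tfrac12+\tfrac18\big(y\mp\psi(y)\big).$$

Its slope lies in $[1/16,3/16]$, which gives the stated responsiveness. An item in cell $i$ attracts the user with probability $\frac12+\frac18(s\pm\epsilon(z-\beta_i))\in[\frac14,\frac34]$.

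Reveal both attraction indicators to the agent. The candidates have the same law under both hypotheses. If they lie in different cells, their signs are conditionally independent with means equal to their $z$-coordinates. The indicators are then independent with means $\frac12+\frac s8$ under either hypothesis.

With probability $8\epsilon$ the candidates share a cell. Given its sign, each attraction probability differs between the hypotheses by at most $\epsilon/2$. By convexity, the KL divergence of the two indicators is then at most $8\epsilon^2/3$. Over $n$ steps the divergence is at most $64n\epsilon^3/3\le1/24$. By Pinsker's inequality, the two laws of the history are within total variation distance $1/2$.

Independently of the past, with probability $\gtrsim\epsilon$, the candidates share a cell and satisfy $|s-s'|\le\epsilon/2$ and $|z-z'|\ge1$. Then $f_+$ and $f_-$ order them oppositely, each with a gap of at least $\epsilon/2$. Averaged over the two hypotheses, each step therefore has regret $\gtrsim\epsilon^2$ of either kind. The total is $\gtrsim n\epsilon^2\gtrsim n^{1/3}$. ∎

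### 4.3 Training up to the Last Click

The algorithm GL-CDCM of [4] fits a logistic regression to all positions up to and including the last click, and it ignores sessions without clicks. It ranks by the fitted probability plus a bonus of order $\sqrt{\log n}\,\|x\|_{V^{-1}}$, where $V$ is the regularized Gram matrix of the retained contexts. The bonus does not repair the bias of this fit.

**Proposition 1.** *There is a logistic DCM with $d=K=L=2$ and i.i.d. contexts in the unit ball, satisfying (A1)–(A3), on which GL-CDCM has satisfaction regret $\Omega(n)$, with or without its bonus.*

*Proof.* Let $\theta=(1,0)$ and $x=(s,(g(s)+U)/4)$. Here $s$ and $U$ are independent and uniform on $[-\frac12,\frac12]$ and $[-1,1]$, and the function $g$, with $|g|\le1$, is chosen below.

Let $\Phi(\beta)$ be the expected logistic loss on the retained positions of a correctly sorted list. The first item is retained with either label with probability bounded below. So $\Phi$ is strictly convex and coercive, and has a unique minimizer $\beta^\dagger$.

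The restriction of $\Phi$ to the first axis does not depend on $g$. Let $(\beta_0,0)$ minimize it. For a candidate with first coordinate $s$, let $\Psi(s)$ be the conditional mean of $\mathbf 1\{\text{retained}\}(\text{click}-\sigma(\beta_0s))$. This function is continuous and does not depend on $g$.

At $s=-\frac12$ the item is in the second position, where it is retained only if clicked. Hence $\Psi(-\frac12)>0$. Take $g=\operatorname{sign}\Psi$. Then

$$\partial_2\Phi(\beta_0,0)=-\tfrac12\mathbb E|\Psi(s)|<0,$$

so $\beta^\dagger$ does not lie on the first axis. Since $g$ is constant near $-\frac12$, the contexts have positive density on a rectangle. Sorting by $\beta^\dagger$ therefore errs with positive probability.

Suppose that the regret is $o(n)$ along some sequence of horizons. A wrong order costs $|\sigma(s)-\sigma(s')|/2$, and this gap has a fixed law with no atom at zero. So the expected number of wrongly sorted lists is $o(n)$.

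For any $t=t(n)\in[n/2,n]$, the empirical loss divided by $t$ then converges to $\Phi$ pointwise in probability. Minimizers of convex functions converge in probability when the pointwise limit has a unique minimizer [26, Theorem 2.7], so the fitted parameter tends to $\beta^\dagger$. Likewise $V/t$ tends to a positive definite matrix, and the bonus tends to zero. The expected regret of each such step is thus bounded below by a positive constant for large $n$, which is a contradiction. ∎

## 5 Conclusion

We have shown that ranking from clicks admits logarithmic regret without a click model, a known link or a perturbed list. The randomness of the candidates supplies the experiments, and monotonicity in an item's own relevance is enough to interpret them. The dependence on $d$ and $n$ matches that of an agent who knows the user and observes every attraction. When the source of candidates is hidden, polynomial regret is unavoidable.

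The results require independent candidates and known bounds on the problem constants. We have not optimized the powers of $L$, and Algorithm 1 is not computationally efficient. It remains open whether Theorem 1 can be attained with only a regression oracle for $\mathcal F$.
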